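# OPTIMAL BLACK-BOX APPROXIMATION FOR THE GENERALIZED MAXIMIN CLUSTERING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding disjoint clusters of bounded scatter so that the smallest cluster is as large as possible. Each cluster has its own monotone scatter function. For two clusters, Khandeev and Neshchadim showed that any exact algorithm for the one-cluster problem yields a 1/2-approximation algorithm. We ask what the best accuracy of such a reduction is, and prove that it is 2/3. This ratio is attained by a deterministic algorithm with polynomially many calls to the one-cluster algorithm, and any larger constant ratio requires exponentially many calls. For clusters with cardinalities in proportion $a:b$, the best ratio is $(a^2+b^2)/(a^2+ab+b^2)$. We also show that the ratio 1/2 cannot be extended to an arbitrary number of clusters, although it can when all clusters share one scatter function.

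**Keywords:** Clustering, max-min problem, bounded scatter, approximation algorithm, oracle complexity, perceptron.

**MSC:** 90C27, 68W25, 68Q17.

## 1. INTRODUCTION

This paper deals with selecting several disjoint groups of similar objects from data that contain outliers. The scatter of each group is bounded, and the smallest group should be as large as possible.

Khandeev and Neshchadim [1] treat several such problems by one scheme. It uses only two facts: the scatter is monotone under inclusion, and a best single cluster of a given size can be found in any subset of the input. The scheme builds two clusters and has accuracy 1/2.

Our aim is to find out how much accuracy these two facts can provide. For two clusters we obtain the exact answer. For many clusters we show that even 1/2 is out of reach.

## 2. PROBLEM STATEMENTS AND RELATED PROBLEMS

**Definition 1.** *A scatter function is a non-negative function $\mathcal F$ on finite subsets of $\mathbb R^d$ such that $\mathcal F(C')\le \mathcal F(C'')$ whenever $C'\subseteq C''$.*

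Let an $N$-element set $\mathcal Y\subset\mathbb R^d$, scatter functions $\mathcal F_1,\dots,\mathcal F_k$ and a number $A\ge0$ be given.

**Definition 2.** *A set $C\subseteq\mathcal Y$ is $i$-admissible if it is empty or $\mathcal F_i(C)\le A$. A tuple $(C_1,\dots,C_k)$ is feasible if its sets are pairwise disjoint and each $C_i$ is $i$-admissible.*

**Problem $k$-CLUSTER.** *Given* $\mathcal Y,\mathcal F_1,\dots,\mathcal F_k,A$. *Find* a feasible tuple that maximizes $\min_i|C_i|$.

We denote the optimal value by $M^*$. For $k=2$ this is the generalized maximin problem of [1].

**Problem ONE$(i,S,s)$.** *Given* an index $i$, a set $S\subseteq\mathcal Y$ and an integer $s$. *Find* an $s$-element subset of $S$ with minimal $\mathcal F_i$, together with its scatter.

**Definition 3.** *A black-box algorithm accesses the scatter functions only through calls to an exact algorithm for ONE. A call succeeds if it returns an $i$-admissible set. Otherwise, or if $s>|S|$, it fails.*

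In particular, a black-box algorithm can evaluate $\mathcal F_i(S)$ by taking $s=|S|$. Monotonicity gives the following implication:

$$O\text{ is }i\text{-admissible and ONE}(i,S,s)\text{ fails}\ \Longrightarrow\ |O\cap S|\le s-1. \tag{1}$$

Black-box 1/2-approximation algorithms for 2-CLUSTER are given in [1], [2], and more than two clusters are considered in [3]. We know of no earlier ratio above 1/2 for two arbitrary scatter functions.

Similar problems appear in fair division, where the size of a largest admissible subset is called a binary XOS valuation. Maximin shares for these and related valuations are studied in [4], [5], [6]. When all scatter functions coincide, the maximin share equals $M^*$, and [6] gives the ratio 1/2 for every $k$.

For two equal functions, a counting argument of the kind used in [5] gives $\lfloor 2M^*/3\rfloor$: after $t$ points are taken, one of the optimal clusters has lost at most $t/2$ points. This argument needs the optimal clusters to be interchangeable. With different functions, the first cluster found may lie entirely inside the optimal second cluster. For different valuations, the sum of the cardinalities is studied in a communication model in [7], and their product is studied in [8]. These guarantees do not compare the smallest cardinality with $M^*$.

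The paper is organized as follows. Section 3 contains the main result, a 2/3-approximation algorithm for arbitrary $\mathcal F_1,\mathcal F_2$, together with a fast version and a version for unequal cardinalities. Section 4 shows that the ratios obtained are optimal. Section 5 shows that for large fixed $k$ the best ratio is at least 1/3 and strictly less than 1/2.

## 3. ALGORITHMS FOR PROBLEM WITH TWO CLUSTERS

### 3.1. Algorithm for given cardinalities

Let $(O_1,O_2)$ be an unknown feasible pair of large sets. Every failed attempt to build a solution gives information about $O_2$, which we accumulate in scores $w(y)$, $y\in\mathcal Y$. Each round either builds a solution or finds two sets $P$ and $Q$ that are ranked wrongly: $O_2$ is denser in $P$ than in $Q$, yet the mean score of $P$ is not larger. The scores are then corrected by the perceptron rule, and Novikoff's argument [9] bounds the number of corrections.

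The algorithm seeks clusters of cardinalities $t_1$ and $t_2$. The parameter $g$ serves only to avoid a rounding loss in Proposition 6. We write $\mathbf 1_X$ for the characteristic vector of $X$ and $\bar w(X)$ for the mean of $w$ over $X$.

---

**Algorithm** $\mathcal A(t_1,t_2,g)$

**Input:** integers $1\le t_1\le t_2$ and $g\in\{0,1\}$, where $g=1$ is allowed only if $t_1=t_2\ge3$.

1. If $t_1+t_2>N$, stop without a solution. Put $w=0$ and $\ell=t_2-2g$. Perform at most $36Nt_1+1$ rounds of Steps 2–6, and then stop without a solution.
2. Order $\mathcal Y$ by non-increasing $w$. Let $\mathcal Y_j$ be the set of the first $j$ points.
3. Call ONE$(1,\mathcal Y\setminus\mathcal Y_j,t_1+g)$ for the multiples $j=0,t_1,2t_1,\dots$ that are less than $\ell$, and then for $j=\ell$, breaking off at the first failure. If the call with $j=0$ fails, stop without a solution. Let $P$ be the result of the last successful call.
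4. For each $t_1$-element set $C\subseteq P$, call ONE$(2,\mathcal Y\setminus C,t_2)$. If a call succeeds with result $C'$, return $(C,C')$.
5. Define $Q$ as follows.
   - (a) If a call at Step 3 failed for the index $j'$, put $Q=\mathcal Y_{j'}$.
   - (b) Otherwise call ONE$(2,\mathcal Y_{\ell+t_1},t_2)$. If it fails, put $Q=\mathcal Y_{\ell+t_1}$.
   - (c) If it succeeds, let $Q$ be its result and call ONE$(1,\mathcal Y\setminus Q,t_1)$. If this call succeeds with result $C$, return $(C,Q)$.
6. Add the vector $v=\mathbf 1_P/|P|-\mathbf 1_Q/|Q|$ to $w$.

---

Any returned pair is feasible and has cardinalities $t_1,t_2$. The algorithm makes $\mathcal O(N^2)$ calls if $g=0$ and $\mathcal O(N^3)$ calls if $g=1$. The remaining work is polynomial.

**Proposition 4.** *At the start of Step 6, $\langle w,v\rangle\le0$ and $\|v\|^2\le4/t_1$.*

*Proof.* Let $j$ be the index of the last successful call at Step 3. Let $\lambda$ be the mean score at positions $j+1,\dots,j+t_1$. The set $P$ avoids $\mathcal Y_j$ and has at least $t_1$ points, so $\bar w(P)\le\lambda$.

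In cases (a) and (b), $Q$ is an initial segment of length at most $j+t_1$. Hence $\bar w(Q)\ge\bar w(\mathcal Y_{j+t_1})\ge\lambda$. In case (c), $Q$ is a subset of $\mathcal Y_{j+t_1}$ with at least $t_1$ points, so again $\bar w(Q)\ge\lambda$. Thus $\langle w,v\rangle=\bar w(P)-\bar w(Q)\le0$.

In all cases $|Q|\ge\min(t_1,\ell)\ge t_1/3$. Therefore $\|v\|^2\le1/|P|+1/|Q|\le4/t_1$. □

**Proposition 5.** *Let $\theta\in[0,1]$, with $\theta=1/2$ if $g=1$. Suppose that there is a feasible pair $(O_1,O_2)$ such that*

$$|O_1|\ge t_1+(1-\theta)t_2-g,\qquad |O_2|\ge t_2+\theta t_1-g,\qquad \theta t_1+1\ge(1-\theta)t_2. \tag{2}$$

*Then algorithm $\mathcal A(t_1,t_2,g)$ returns a feasible pair.*

*Proof.* Cardinalities are integers, and $t_1=t_2\ge3$ when $g=1$, so (2) gives $|O_i|\ge t_i+g$. Hence $t_1+t_2\le N$, and the call with $j=0$ always succeeds.

Consider a round that reaches Step 6. We claim that

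$$\frac{|P\cap O_2|}{|P|}\ge\theta+\frac1{3t_1},\qquad \frac{|Q\cap O_2|}{|Q|}\le\theta. \tag{3}$$

All calls at Step 4 have failed. By (1), every $t_1$-element set $C\subseteq P$ satisfies

$$|C\cap O_2|\ge|O_2|-t_2+1\ge\theta t_1+1-g>0. \tag{4}$$

If $g=0$, take $C=P$. If $g=1$, obtain $C$ by deleting from $P$ a point of $O_2$, which exists by (4). In both cases $|P\cap O_2|\ge\theta t_1+1$. So the density of $O_2$ in $P$ exceeds $\theta$ by at least $(1-\theta g)/(t_1+g)\ge1/(3t_1)$.

For the second inequality in (3), we go through the cases of Step 5. Since $O_1$ and $O_2$ are disjoint, it also suffices to show $|Q\cap O_1|\ge(1-\theta)|Q|$.

In case (a) we have $|Q|\le\ell$, and (1) gives

$$|Q\cap O_1|\ge|O_1|-(t_1+g-1)\ge(1-\theta)t_2+1-2g\ge(1-\theta)\ell.$$

The last inequality is obvious for $g=0$ and is an equality for $g=1$.

In case (b), (1) gives

$$|Q\cap O_2|\le t_2-1\le\theta(\ell+t_1)=\theta|Q|.$$

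The middle inequality is the third condition of (2) for $g=0$ and is an equality for $g=1$.

In case (c), the last call has failed, so

$$|Q\cap O_1|\ge|O_1|-t_1+1\ge(1-\theta)t_2=(1-\theta)|Q|.$$

This proves (3), and hence $\langle\mathbf 1_{O_2},v\rangle\ge1/(3t_1)$. By Proposition 4, each round increases $\|w\|^2$ by at most $4/t_1$. After $R$ executions of Step 6, the Cauchy–Schwarz inequality gives

$$\frac R{3t_1}\le\langle\mathbf 1_{O_2},w\rangle\le\sqrt{|O_2|\cdot\frac{4R}{t_1}}. \tag{5}$$

Thus $R\le36Nt_1$, and one of the permitted rounds returns a pair. □

### 3.2. Approximation algorithms

**Proposition 6.** *For 2-CLUSTER there is a deterministic polynomial black-box 2/3-approximation algorithm. It makes $\mathcal O(N^3\log N)$ calls.*

*Proof.* We first describe a test for a given cardinality $t$. If $t\le2$, try every $t$-element set as $C_1$ and look for $C_2$ in its complement. If $t\ge3$, run $\mathcal A(t,t,1)$.

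The test finds a solution whenever $t\le\lceil2M^*/3\rceil$. This is clear for $t\le2$. For $t\ge3$ we have $3t\le2M^*+2$, that is, $M^*\ge3t/2-1$. So an optimal pair satisfies (2) with $\theta=1/2$.

As in [1], apply binary search, starting from the successful value $0$ and the unsuccessful value $\lfloor N/2\rfloor+1$. It ends with a successful value $t$ such that $t+1$ is unsuccessful. Therefore $t\ge\lceil2M^*/3\rceil$. □

At the cost of an arbitrarily small loss in the ratio, the order of the running time in the general scheme of [1] can be kept.

**Proposition 7.** *Suppose that ONE is solvable in time $T(N)\ge N$, and let $0<\varepsilon\le1/2$. Then a solution to 2-CLUSTER of value at least $\lfloor(2/3-\varepsilon)M^*\rfloor$ can be found in time $\mathcal O(\varepsilon^{-2}T(N)\log N)$.*

*Proof.* As the test in the binary search, use $\mathcal A(t,t,0)$ with the limit on the number of rounds replaced by $\lfloor8/\varepsilon^2\rfloor+1$. A round makes at most five calls. It needs only the segments $\mathcal Y_t$ and $\mathcal Y_{2t}$, which are found by linear-time selection.

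Let $M^*\ge(3/2+\varepsilon)t$. Choose a feasible pair with $|O_1|=|O_2|=\lceil(3/2+\varepsilon)t\rceil\le2t$. It satisfies (2) with $\theta=1/2$, and the first inequality of (4) gives $|P\cap O_2|\ge(1/2+\varepsilon)t$. In place of (5) we get $\varepsilon R\le\sqrt{8R}$. So $R\le8/\varepsilon^2$, and the test finds a solution. It remains to note that $1/(3/2+\varepsilon)\ge2/3-\varepsilon$. □

For clusters of unequal size, put

$$\rho(a,b)=\frac{a^2+b^2}{a^2+ab+b^2},\qquad \theta(a,b)=\frac{b^2}{a^2+b^2}.$$

Both numbers depend only on the proportion $a:b$, and direct substitution gives

$$\rho a+(1-\theta)\rho b=a,\qquad \rho b+\theta\rho a=b. \tag{6}$$

**Proposition 8.** *Let $1\le m_1\le m_2$ be given, and suppose that a feasible pair with these cardinalities exists. Let $\rho=\rho(m_1,m_2)$. Then a feasible pair with cardinalities $\lfloor\rho m_1\rfloor$, $\lfloor\rho m_2\rfloor$ can be found with $\mathcal O(N^2)$ calls.*

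*Proof.* Let $t_i=\lfloor\rho m_i\rfloor$ and $\theta=\theta(m_1,m_2)$. If $t_1=0$, one call suffices. Otherwise run $\mathcal A(t_1,t_2,0)$. The first two conditions of (2) follow from (6). The third holds because

$$\theta t_1+1\ge\theta\rho m_1\ge(1-\theta)\rho m_2\ge(1-\theta)t_2,$$

where the middle inequality is equivalent to $m_2\ge m_1$. □

**Remark 9.** *The ratio 2/3 cannot be obtained by a better analysis of the algorithm in [1]. Let $\mathcal Y$ consist of a point $z$ and disjoint sets $O_1,O_2$ of even size $M$. Let $K_i$ consist of $z$ and $M/2+1$ points of $O_{3-i}$. Let $\mathcal F_i$ be $0$ on subsets of $K_i$, $1$ on the other subsets of $O_i$, and $2$ elsewhere, and let $A=1$. The first cardinality tested in [1] is $M/2+2$, and both orders of construction fail for it. The resulting value is at most $M/2+1$, whereas $M^*=M$.*

## 4. LOWER BOUND FOR PROBLEM WITH TWO CLUSTERS

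### 4.1. General scheme for lower bounds

We hide a random solution so that the calls do not reveal it. This is a standard method for value-oracle lower bounds, see [10]. The next proposition puts it in the form needed here and in Section 5. A family of sets is *hereditary* if it is closed under taking subsets. For a function $p$ we write $p(S)=\sum_{y\in S}p(y)$.

**Proposition 10.** *Let $\mathcal Y=\{1,\dots,N\}$. For $i=1,\dots,k$, let $\tau_i$ be a number, $\mathcal V_i$ a hereditary family on $\mathcal Y$, and $p_i\ge0$ a function on $\mathcal Y$, with $\sum_ip_i(y)\le1$ for every $y$. Suppose that:*

*(i) every $S\subseteq\mathcal Y$ contains a member of $\mathcal V_i$ of size $\lfloor p_i(S)\rfloor$, for each $i$;*

*(ii) there are no pairwise disjoint sets $C_i\in\mathcal V_i$ with $|C_i|>\tau_i$ for all $i$.*

*Let $\Delta$ be a positive integer, $\eta=\exp(-2\Delta^2/N)$, and $(q+2k)\eta<1/2$. Then for every randomized black-box algorithm that makes at most $q$ calls, there is an instance on $\mathcal Y$ with the following two properties. It has a feasible tuple with cardinalities at least $p_i(\mathcal Y)-\Delta$. With probability more than 1/2, the algorithm does not return a feasible tuple with $|C_i|>\tau_i+\Delta$ for all $i$.*

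*Proof.* Form disjoint random sets $O_1,\dots,O_k$ by placing each point $y$, independently of the other points, in $O_i$ with probability $p_i(y)$. By Hoeffding's inequality [11], for a fixed $S$ each of the events $|S\cap O_i|>p_i(S)+\Delta$ and $|S\cap O_i|<p_i(S)-\Delta$ has probability at most $\eta$.

Let $\mathcal V_i^\Delta$ consist of the sets that belong to $\mathcal V_i$ after deletion of at most $\Delta$ points. This family is hereditary. Define $\mathcal F_i^0$ to be $0$ on $\mathcal V_i^\Delta$ and $2$ on the other subsets of $\mathcal Y$. Obtain $\mathcal F_i$ from $\mathcal F_i^0$ by changing the value $2$ to $1$ on subsets of $O_i$. Both functions are monotone, and they extend to all finite subsets of $\mathbb R$ by ignoring points outside $\mathcal Y$. Put $A=1$, and let ONE return the lexicographically first minimizer. The tuple $(O_1,\dots,O_k)$ is feasible for the functions $\mathcal F_i$.

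Say that a pair $(i,S)$ is *typical* if $|S\cap O_i|\le p_i(S)+\Delta$. For a typical pair and any $s\le|S|$, the call ONE$(i,S,s)$ has the same answer for $\mathcal F_i$ and $\mathcal F_i^0$. Indeed, if $S$ contains an $s$-element member of $\mathcal V_i^\Delta$, these members are the minimizers of both functions. Otherwise (i) implies $s>\lfloor p_i(S)\rfloor+\Delta\ge|S\cap O_i|$. Then both functions equal $2$ on all $s$-element subsets of $S$.

Fix the random choices of the algorithm and run it on the functions $\mathcal F_i^0$. Its calls and its output $(C_1,\dots,C_k)$ determine at most $q+k$ pairs $(i,S)$, which do not depend on $O_1,\dots,O_k$. With probability at least $1-(q+k)\eta$, all these pairs are typical. In that case the run on the functions $\mathcal F_i$ is the same, and $\mathcal F_i(C_i)=\mathcal F_i^0(C_i)$. If the output is feasible, then $C_i\in\mathcal V_i^\Delta$ for all $i$, and (ii) shows that $|C_i|\le\tau_i+\Delta$ for some $i$.

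The event that $|O_i|\ge p_i(\mathcal Y)-\Delta$ for all $i$ has probability at least $1-k\eta$. Conditioned on it, the algorithm returns a tuple of the required kind with probability at most $(q+k)\eta/(1-k\eta)<1/2$. Some outcome $(O_1,\dots,O_k)$ in this event therefore gives the required instance. □

### 4.2. Optimality of the algorithms

**Proposition 11.** *Fix positive integers $a\le b$ and $\varepsilon>0$, and let $\rho=\rho(a,b)$. Consider a black-box algorithm that receives numbers $m_1,m_2$ in proportion $a:b$ and an instance that has a feasible pair with these cardinalities. Suppose that, with probability at least 1/2, it finds a feasible pair with $|C_i|\ge(\rho+\varepsilon)m_i$, $i=1,2$. Then its worst-case number of calls is $e^{\Omega(N)}$ for infinitely many $N$.*

*Proof.* Choose a rational $\delta>0$ with $(\rho+\varepsilon)(1-\delta)>\rho+\delta$. Put

$$n_1=au,\qquad n_2=bu,\qquad \tau_i=\rho n_i,\qquad \pi_2=\theta(a,b),\qquad \pi_1=1-\pi_2.$$

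Here $u$ is a large integer, chosen so that all cardinalities below are integers.

Let $\mathcal Y$ be the disjoint union of sets $Z,D_1,D_2$ with $|Z|=\tau_1+\tau_2$ and $|D_i|=(1-\pi_i)\tau_i$. Let $p_i$ equal $\pi_i$ on $Z$, $1$ on $D_i$, and $0$ elsewhere. By (6), $p_i(\mathcal Y)=n_i$, and $N=n_1+n_2$. Let $\mathcal V_i$ consist of all subsets of $Z$ and all sets of size at most $\tau_i$.

Condition (ii) holds because $|Z|=\tau_1+\tau_2$. Condition (i) holds because $p_i(S)\le|S|$ and

$$p_i(S)\le\pi_i|S\cap Z|+(1-\pi_i)\tau_i\le\max(|S\cap Z|,\tau_i).$$

Take $\Delta=\delta n_1$ and $m_i=(1-\delta)n_i$. Then $m_i\le n_i-\Delta$ and $(\rho+\varepsilon)m_i>\tau_i+\Delta$. By Proposition 10, the number $q$ of calls satisfies $q+4\ge\frac12\exp(2\Delta^2/N)=e^{\Omega(N)}$. □

Thus the factor in Proposition 8 is optimal for every proportion. Since $\rho(1,1)=2/3$, the ratio in Proposition 6 is optimal too.

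## 5. PROBLEM WITH MANY CLUSTERS

With a common scatter function, the ratio 1/2 is attainable for every $k$ [6]. For $k=2$, Proposition 6 shows that the bound given by counting for a common function remains valid for different functions. One might therefore expect the ratio 1/2 for every $k$ and arbitrary functions. We show that this is false.

### 5.1. Auxiliary set system

A *cover* of a family is a set that meets each of its members. The point of the next statement is that the weight of every cover exceeds the size of every member. The way the three copies are joined in its proof follows known constructions of graphs without independent transversals, see [12].

**Proposition 12.** *There are a set $V$ of $2\,116\,800$ elements, families $\mathcal H_1,\dots,\mathcal H_4$ of its subsets, and rational weights $\omega_1,\dots,\omega_4\ge0$ on $V$ with $\sum_j\omega_j(x)=1$ for all $x\in V$, such that:*

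*(a) each member of each family has at most 480 elements;*

*(b) each cover $K$ of $\mathcal H_j$ has $\omega_j(K)\ge504$;*

*(c) there are no pairwise disjoint sets $H_j\in\mathcal H_j$, $j=1,\dots,4$.*

*Proof.* For $a=1,\dots,420$, take a set $X_a$ of 80 elements and sets $X_{a,1},\dots,X_{a,4}$ of 400 elements each, all pairwise disjoint. Their union has $705\,600$ elements. On this union, let $\mathcal G$ be the family of the 480-element sets $X_a\cup X_{a,b}$. Let $\mathcal T$ be the family of all covers of $\mathcal G$ with at most 480 elements.

Let $\gamma$ equal $4/5$ on the sets $X_a$ and $1/5$ on the sets $X_{a,b}$. We attach the weight $\gamma$ to $\mathcal G$ and the weight $1-\gamma$ to $\mathcal T$. We claim that every cover of either family has attached weight at least 336.

For each $a$, a cover of $\mathcal G$ meets $X_a$ or meets all four sets $X_{a,b}$. So its weight is at least $420\cdot4/5=336$.

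Now let $K$ be a cover of $\mathcal T$. If $K$ contains a member of $\mathcal G$, its weight is at least $16+320=336$. If $K$ contains 21 of the sets $X_a$, its weight is at least $21\cdot16=336$. Suppose that neither holds. For each $a$ with $X_a\not\subseteq K$, choose an element of $X_a\setminus K$. For each of the at most 20 other values of $a$, choose an element in each of the four non-empty sets $X_{a,b}\setminus K$. The chosen elements form a cover of $\mathcal G$ of size at most $420+3\cdot20=480$. This is a member of $\mathcal T$ that avoids $K$, a contradiction.

Let $V$ be the union of three disjoint copies of this construction, marked by superscripts, and put

$$\mathcal H_1=\mathcal G^1\cup\mathcal G^3,\quad \mathcal H_2=\mathcal T^1\cup\mathcal G^3,\quad \mathcal H_3=\mathcal G^2\cup\mathcal T^3,\quad \mathcal H_4=\mathcal T^2\cup\mathcal T^3.$$

On the first or second copy, whichever $\mathcal H_j$ uses, let $\omega_j$ be the attached weight. On the third copy let it be half the attached weight, and on the remaining copy let it be zero. The four weights sum to 1 at each element, (a) is clear, and (b) holds since $336+168=504$.

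Finally, within one copy every member of $\mathcal G$ meets every member of $\mathcal T$. So if $H_1,H_2$ are disjoint, one of them lies in $\mathcal G^3$. If $H_3,H_4$ are disjoint, one of them lies in $\mathcal T^3$. These two sets intersect, which proves (c). □

### 5.2. Unattainability of the ratio 1/2

**Proposition 13.** *Fix $k\ge10^5$. Suppose that a black-box algorithm for $k$-CLUSTER attains the ratio $\frac12-2\cdot10^{-7}$ with probability at least 1/2. Then its worst-case number of calls is $e^{\Omega(N)}$ for infinitely many $N$.*

*Proof.* First let $k=4r$ with $r=25\,000$. Let $u$ be a large integer, chosen so that all cardinalities below are integers, and put

$$\tau=492u,\qquad m=2\tau+12u/r.$$

Split the indices $1,\dots,k$ into four groups of $r$ indices. The set $\mathcal Y$ is the disjoint union of the following sets:

- a block $W_x$ of $2u$ points for each $x\in V$;
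- a set $Z_j$ of $r\tau$ points for each group $j$;
- a set $D_i$ for each index $i$.

For an index $i$ in group $j$, let $p_i$ equal $\omega_j(x)/r$ on $W_x$, $1/r$ on $Z_j$, $1$ on $D_i$, and $0$ elsewhere. Choose $|D_i|$ so that $p_i(\mathcal Y)=m$. This is possible because $Z_j$ contributes $\tau$ and the blocks contribute at most $2u|V|/r<\tau$. At every point $\sum_ip_i(y)=1$, so $N=km$.

For $i$ in group $j$, let $\mathcal V_i$ consist of sets of three types:

1. sets of size at most $\tau$;
2. subsets of $Z_j$;
3. sets $C$ of size $\tau+z$, $z\ge1$, for which there is $H\in\mathcal H_j$ with $|C\cap W_x|\ge u+z$ for all $x\in H$.

Deleting a point from a set of type 3 lowers $z$ by one and each intersection by at most one. Hence $\mathcal V_i$ is hereditary. We verify the conditions of Proposition 10 with $\tau_i=\tau$.

*Condition (ii).* Suppose that the sets $C_i\in\mathcal V_i$ are pairwise disjoint and all have more than $\tau$ points. The $r$ sets of group $j$ cannot all lie in $Z_j$. So one of them is of type 3, with some $H_j\in\mathcal H_j$, and it contains more than half of each block $W_x$, $x\in H_j$. Then $H_1,\dots,H_4$ are pairwise disjoint, contrary to Proposition 12(c).

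*Condition (i).* Let $s=\lfloor p_i(S)\rfloor$, and note that $s\le|S|$. If $s\le\tau$ or $s\le|S\cap Z_j|$, a set of type 1 or 2 suffices. So let $s=\tau+z$ with $z\ge1$ and $|S\cap Z_j|<s$. Put $L=\sum_{x\in V}\omega_j(x)|W_x\setminus S|$. Then

$$r\tau-\tau-z+L<r\,p_i(\mathcal Y\setminus S)\le r(m-s)=r\tau+12u-rz.$$

It follows that

$$0\le L<504u-(r-1)z\le504(u-z). \tag{7}$$

In particular, $z<504u/(r-1)<u/40$.

Let $K=\{x\in V:|W_x\setminus S|\ge u-z\}$. Since $(u-z)\,\omega_j(K)\le L$, inequality (7) gives $\omega_j(K)<504$. By Proposition 12(b), some $H\in\mathcal H_j$ avoids $K$. For each $x\in H$ we can therefore choose $u+z$ points of $S\cap W_x$. By Proposition 12(a), at most $480(u+z)<492u=\tau$ points are chosen in total. Adding further points of $S$ until there are $s$ of them gives a set of type 3.

Both conditions hold, and

$$\frac\tau m=\frac12-\frac1{2(82r+1)}<\frac12-2\cdot10^{-7}.$$

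Take $\Delta=\delta m$ with a sufficiently small fixed rational $\delta>0$. Then $(\frac12-2\cdot10^{-7})(m-\Delta)>\tau+\Delta$, and Proposition 10 gives the claim for $k=10^5$.

For larger $k$, give each additional index $i$ its own $m$ new points. Let $p_i$ be $1$ on these points and $0$ elsewhere, and let $\mathcal V_i$ contain all sets. Conditions (i) and (ii) remain valid. □

### 5.3. Approximation algorithm for a fixed number of clusters

For comparison, we show that the best ratio does not tend to zero as $k$ grows. The method is not new. It is Haxell's alternating-tree argument [13], which was applied to max-min allocation in [14]. We only check that it can be run with calls to ONE.

**Proposition 14.** *For $k$-CLUSTER there is a black-box 1/3-approximation algorithm that makes $\mathcal O(k^22^k\log N)$ calls.*

*Proof.* By binary search, it suffices to find clusters of size $t$ when $M^*\ge3t-2$. Suppose that disjoint admissible $t$-element sets $C_j$ have been found for some indices, and let $i_0$ be a new index.

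We keep a list of pairwise disjoint $t$-element sets $X_1,\dots,X_n$, initially empty. Let $J_a=\{j:C_j\cap X_a\ne\emptyset\}$. Between steps, the sets $J_a$ are non-empty and pairwise disjoint. Each $X_a$ is admissible for an index in $\{i_0\}\cup J_1\cup\dots\cup J_{a-1}$, called its owner.

A step proceeds as follows. Put $I=\{i_0\}\cup J_1\cup\dots\cup J_n$. Let $U$ be the union of all $X_a$ and of all $C_j$ with $j\in I\setminus\{i_0\}$. Then

$$|U|\le t(|I|-1)+(t-1)n\le(2t-1)(|I|-1).$$

So for some $i\in I$, the $i$-th optimal cluster has at most $2t-2$ points in $U$. Hence one of the calls ONE$(i,\mathcal Y\setminus U,t)$, $i\in I$, succeeds. Append its result to the list, with owner $i$.

Then, as long as the last set $X$ of the list meets no $C_j$, do the following. If its owner is $i_0$, put $C_{i_0}=X$ and finish with this index. If its owner is $j\in J_a$, replace $C_j$ by $X$ and cut the list after $X_a$. This removes $j$ from $J_a$ and leaves $J_1,\dots,J_{a-1}$ unchanged.

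A step that does not finish restores the properties of the list and lexicographically decreases the vector $(|J_1|,\dots,|J_n|,\infty)$. The finite entries of this vector are positive and sum to at most $k-1$, so it takes at most $2^{k-1}$ values. Each step makes at most $k$ calls, and there are $k$ indices to add. □

## 6. CONCLUSION

We have determined how accurately two clusters of bounded scatter can be found from an exact one-cluster algorithm alone. The best ratio is 2/3 for the maximin problem and, up to rounding, $(a^2+b^2)/(a^2+ab+b^2)$ for cardinalities in proportion $a:b$. Accuracy arbitrarily close to 2/3 is reached, again up to rounding, with $\mathcal O(\log N)$ calls.

For every fixed $k\ge10^5$, the best ratio is at least 1/3 and strictly less than 1/2. We have not determined its exact value for any $k\ge3$, and the constants in Proposition 13 are not optimized. The lower bounds use artificial scatter functions, so they do not restrict algorithms that exploit the geometry of a particular scatter.
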